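# Learning gain of gradient descent and conjugate gradient algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The step sizes and conjugate parameters of gradient descent (GD) and conjugate gradient (CG) algorithms can be learned from sample instances, and existing guarantees compare the learned parameters with the best ones. In this work, we ask how much the best parameters gain over an adaptive algorithm that has seen few samples, or none. Performance is measured by the cost of Jiao, Liu and Chen, the sum of the distances from the iterates to the minimizer. On quadratic problems with condition number $\kappa$, we first show that constant parameters gain at most a factor $1+\sqrt3$ over the classical CG algorithm. For parameters that vary with the iteration, we prove that the optimal competitive ratio with $m$ samples is $\Theta(1+\kappa^{1/4}/\sqrt{m+1})$ for every $m\ge0$. Thus learning is worth a factor of order $\kappa^{1/4}$, and $\Theta(\sqrt\kappa)$ samples are necessary and sufficient to collect it. The optimal learner runs classical CG and learns only how far to prolong its last step. Moreover, on general smooth strongly convex problems, a single learned step size can gain a factor $\Theta(\sqrt\kappa)$.

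## 1 Introduction

Gradient descent (GD) and conjugate gradient (CG) algorithms minimize a function $f$ by the iteration
$$z_{k+1}=z_k-\rho_k\nabla f(z_k)-\eta_k(z_k-z_{k-1}),\qquad z_{-1}=z_0, \tag{1}$$
where $\rho_k$ is the step size and $\eta_k$ is the conjugate parameter, which is zero for GD. The parameters can be computed during the run, as in the algorithm of Hestenes and Stiefel (1952), which we denote by HS. They can also be fixed before the run, using earlier instances from the same application. For example, Pedregosa and Scieur (2020) derived the best parameters for the mean squared error on random quadratics with a known spectral distribution.

The second approach was given a learning-theoretic framework by Gupta and Roughgarden (2016). They obtained a bound of $\tilde O(H^3/\epsilon^2)$ samples for learning the step size of GD, where $H$ bounds the number of iterations. Jiao, Liu and Chen (2024) replaced the iteration count by the sum of the distances from the iterates to the minimizer, and gave a bound of $\tilde O(H^4/\epsilon^2)$ for a constant pair $(\rho,\eta)$. For the iteration count on piecewise polynomial objectives, Sharma (2025) obtained $\tilde O(H^3/\epsilon^2)$ for a constant pair and $\tilde O(H^4/\epsilon^2)$ for a schedule of step sizes. Sharma (2026) showed that the capacity bound behind the latter result is tight. These results compare members of one family with each other. *They do not say how much the best member gains over an algorithm, such as HS, that needs no samples.*

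If the cost is a sum of function values, the answer on quadratics is that nothing is gained, because HS minimizes $f$ over the Krylov space. The question becomes nontrivial with the cost of Jiao, Liu and Chen. At a single iteration, the distance from HS to the minimizer can exceed that of the best Krylov point by a factor $\frac12(\kappa^{1/2}+\kappa^{-1/2})$, and this factor is sharp (Chen and Persson 2026; see also Amsel et al. 2023). The best Krylov point can be computed when the optimal value is known (Goujaud, Taylor and Dieuleveut 2022), but in general it is not. These results only place the gain between $1$ and order $\sqrt\kappa$. To the best of our knowledge, neither its order nor the number of samples needed to collect it has been studied.

The contributions of this paper are the following.

1. On quadratics, constant parameters gain at most a factor $1+\sqrt3$ over HS, whatever the condition number.
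2. On quadratics, the optimal competitive ratio against the best schedule, with $m$ samples, is
$$\Theta\left(1+\frac{\kappa^{1/4}}{\sqrt{m+1}}\right).$$
The upper bound does not depend on the dimension or on the number of iterations. The lower bound allows the learner to output any deterministic first-order algorithm.
3. On quadratics, every schedule is dominated, on every instance and at every iteration, by an extrapolation of HS. As a result, $O(\min\{H^2,\kappa\}/\epsilon^2)$ samples suffice to compete with all schedules up to an additive error $\epsilon$, for bounded initial distance and fixed confidence.
4. On general smooth strongly convex problems the gain is $\Theta(\sqrt\kappa)$, already for GD with a constant step size.

Section 2 defines the learning gain and collects the classical tools. Section 3 treats constant parameters, Section 4 treats schedules, and Section 5 treats non-quadratic problems. Section 6 concludes. All proofs are in the appendix.

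## 2 Background of learning gain

We use the framework of Gupta and Roughgarden (2016) with the following components.

- **Instances.** Fix $0<\mu\le L$ and $Z>0$, and let $\kappa=L/\mu$. The set $\Pi_{\rm sc}$ consists of the pairs $x=(f,z_0)$, in any finite dimension, such that $f$ is $\mu$-strongly convex and $L$-smooth and its minimizer satisfies $\|z_0-z^*\|\le Z$. The subset with quadratic $f$ is $\Pi_{\rm q}$.
- **Distribution.** Instances are drawn from an unknown distribution $\mathcal D$.
- **Algorithms.** The set $\mathcal A_{\rm CG}$ consists of the iterations (1) with arbitrary real sequences $(\rho_k,\eta_k)$ fixed in advance, which we call schedules. The subset $\mathcal A_{\rm GD}$ has $\eta_k=0$, and the subset $\mathcal A_{\rm con}$ has constant parameters.
- **Cost.** Following Jiao, Liu and Chen (2024), we set
$$c(A,x)=\sum_{k=1}^H\|z_k-z^*\|.$$
Here $H\le\infty$ is a budget of iterations. We use no stopping tolerance and no assumption of guaranteed progress.

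Write $c_{\mathcal D}(A)=\mathbf E_{x\sim\mathcal D}[c(A,x)]$ and $c^*_{\mathcal D}(\mathcal A)=\inf_{A\in\mathcal A}c_{\mathcal D}(A)$.

**Definition 1 (First-order algorithm).** A first-order algorithm receives $z_0$, $f(z_0)$ and $\nabla f(z_0)$. In iteration $k$, it queries $f$ and $\nabla f$ at one point and then reports an iterate $z_k$. Both points are deterministic functions of the information received so far. A *learner* maps $m$ sample instances to a first-order algorithm, and may know $\mu$, $L$ and $Z$.

**Definition 2 (Learning gain).** Let $H=\infty$. The gain of $\mathcal A$ on $\Pi$ that remains after $m$ samples is the optimal competitive ratio
$$\Gamma_m(\mathcal A,\Pi)=\inf_{\text{learners}}\ \sup_{\mathcal D\text{ on }\Pi}\ \frac{Z+\mathbf E[c_{\mathcal D}(\hat A)]}{Z+c^*_{\mathcal D}(\mathcal A)},$$
where $\hat A$ is the output of the learner on $m$ independent samples from $\mathcal D$.

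The term $Z$ charges both sides for the initial point. The number $\Gamma_0$ measures the value of knowing the distribution. For each of our three sets we have $\Gamma_m\ge1$, because the step size $1/L$ has cost zero when the Hessian is $LI$.

We next recall the structure of HS, in exact arithmetic. For an instance in $\Pi_{\rm q}$, let $Q$ be the Hessian and $e_0=z_0-z^*$. Let $\mathcal P_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. Every schedule satisfies $z_k-z^*=p_k(Q)e_0$ for polynomials $p_k\in\mathcal P_k$ that do not depend on the instance.

The HS iterate $y_k$ minimizes $f$ over $\{z^*+p(Q)e_0:p\in\mathcal P_k\}$. HS needs one product with $Q$, and hence one query, per iteration. We write
$$e_k=y_k-z^*=r_k(Q)e_0\quad(r_k\in\mathcal P_k),\qquad E_k=\langle e_k,Qe_k\rangle .$$
Define the *time* of a polynomial by $t(p)=-p'(0)$, and let $t_k=t(r_k)$. For GD, the time is the sum of the step sizes. Its use in the analysis of CG goes back to Nemirovskii (1986). Hucker, Reiß and Stark (2025) use it to compare the prediction risks of interpolated CG and gradient flow.

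The next three lemmas restate classical facts in the form that we need.

**Lemma 1 (Time identity).** *For $k\ge0$ and $p,q\in\mathcal P_{k+1}$,*
$$\langle e_k,\ p(Q)e_0-q(Q)e_0\rangle=\big(t(q)-t(p)\big)E_k. \tag{2}$$
*Moreover, $\|e_k\|\le\|e_0\|$. If $k\ge1$ and $e_k\ne0$, then*
$$t_k-t_{k-1}=\frac{\|y_k-y_{k-1}\|^2}{2\big(f(y_{k-1})-f(y_k)\big)}>0. \tag{3}$$

**Lemma 2 (Error estimation after extra iterations).** *For $p\in\mathcal P_k$ and $n\ge0$,*
$$\mu\|e_{k+n}\|^2\le E_{k+n}\le\frac{L}{(2n+1)^2}\|p(Q)e_0\|^2 .$$
*Consequently $\|e_k\|\le Z_k:=2^{-\lfloor k/n_0\rfloor}Z$, where $n_0=\lceil\sqrt\kappa-\frac12\rceil$, and $\sum_{k\ge1}Z_k\le2\sqrt\kappa Z$.*

**Lemma 3 (Resisting oracle, after Nemirovsky and Yudin 1983).** *Let $F(\xi)=\frac12\langle\xi,T\xi\rangle-\xi_0$, where $\xi=(\xi_0,\dots,\xi_N)$ and $T$ is symmetric and tridiagonal. Let $B$ be a first-order algorithm and let $3J\le N$. There is an orthonormal basis $q_0,\dots,q_N$ with the following property. When $B$ is run from $z_0=0$ on $F$, written in the coordinates $\xi_i=\langle q_i,z\rangle$, its first $J$ queries lie in $\mathrm{span}(q_0,\dots,q_{3J-2})$ and its first $J$ iterates lie in $\mathrm{span}(q_0,\dots,q_{3J})$.*

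## 3 Learning gain of constant parameters

By (2), a polynomial in $\mathcal P_k$ can beat $y_k$ only if its time exceeds $t_k$. A convergent iteration with constant parameters accumulates time $O(k^2/L)$ in $k$ steps. This turns out to be too slow to gain more than a constant factor.

**Theorem 1 (Learning gain of constant parameters).** *Let $x\in\Pi_{\rm q}$, and let $A$ be a schedule with $|\rho_k|\le4/L$ and $|\eta_k|\le1$ for all $k$. Then*
$$\|y_j-z^*\|\le\frac{1+\sqrt3}{2}\,\|z_k-z^*\|\quad\text{for all }j\ge2k,$$
*and $c({\rm HS},x)\le Z+(1+\sqrt3)\,c(A,x)$. When $H=\infty$, the latter inequality also holds for every $A\in\mathcal A_{\rm con}$. Hence*
$$1\le\Gamma_m(\mathcal A_{\rm con},\Pi_{\rm q})\le1+\sqrt3\qquad(m\ge0).$$

The comparison holds on each instance, so it applies even if $(\rho,\eta)$ is tuned separately for that instance.

## 4 Learning gain of parameter schedules

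### 4.1 An extrapolated conjugate gradient algorithm

A schedule has $2H$ parameters, and its cost can be very large on instances that it does not fit. We therefore learn in a different family, which dominates all schedules.

For a time $\tau\in\mathbb R$ and a length $b\ge0$, define
$$v_k=\frac{y_k-y_{k-1}}{t_k-t_{k-1}},\qquad y_k(\tau,b)=y_k+\min\Big\{(\tau-t_k)_+,\ \frac b{\|v_k\|}\Big\}\,v_k .$$
If $\nabla f(y_k)=0$, we set $y_k(\tau,b)=y_k$. In words, we prolong the last step of HS until its time reaches $\tau$, but by no more than the length $b$.

The *extrapolated CG algorithm* with parameters $(\tau_k,b_k)_{k\ge1}$ runs HS and reports $y_k(\tau_k,b_k)$. The reported points are not fed back into the iteration. By (3), they require no further queries and no knowledge of $z^*$. The choice $\tau_k=0$ gives HS itself.

**Theorem 2 (Domination of all schedules).** *Let $x\in\Pi_{\rm q}$, $k\ge1$ and $b\ge0$.*

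1. *If $b\ge\|e_k\|$, then $\|y_k(t(p),b)-z^*\|\le\|p(Q)e_0\|$ for every $p\in\mathcal P_k$.*
2. *The function $\tau\mapsto\|y_k(\tau,b)-z^*\|$ is continuous, quasiconvex, and at most $\sqrt2\max\{b,\|e_k\|\}$.*

The line through $y_{k-1}$ and $y_k$ is classical. Hestenes and Stiefel (1952, Section 6) observed that it contains the Krylov point nearest to $z^*$. Its point of time zero is the SYMMLQ iterate, whose error was compared with that of HS by Estrin, Orban and Saunders (2019). For learning, the consequence is that each iteration has just one coefficient worth knowing, its time, and the times of different iterations can be learned separately.

### 4.2 Generalization guarantees for the extrapolated algorithm

Let $l=\lfloor m/2\rfloor$. If $l=0$, our learner outputs HS. Otherwise it outputs the extrapolated CG algorithm whose parameters at iteration $k$ are chosen as follows.

1. Set $b_k=\max_{1\le i\le l}\|e_k(x_i)\|$.
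2. Let $\hat\tau_k$ be the smallest nonnegative minimizer of $\sum_{i=l+1}^{2l}\ell_k(\tau,x_i)$, where
$$\ell_k(\tau,x)=\|y_k(\tau,b_k)-z^*\|\cdot\mathbf 1\{\|e_k(x)\|\le b_k\}.$$

The sum in step 2 is continuous, constant for $\tau\le0$, and constant for large $\tau$. Hence $\hat\tau_k$ exists and minimizes it over $\mathbb R$. The learner does not use $\mu$, $L$ or $Z$.

A standard small-loss bound would contain an additive term of order $\sqrt\kappa Z/m$, which is too large for our purpose. Step 1 replaces this term by the following sum.

**Lemma 4 (Error estimation of truncated cost).** *Let $A\in\mathcal A_{\rm CG}$, $l\ge1$ and $W=2\sqrt\kappa Z/l$. For every distribution $\mathcal D$ on $\Pi_{\rm q}$,*
$$\sum_{k=1}^H\min\Big\{\frac{Z_k}l,\ \mathbf E\|e_k\|\Big\}\le\min\Big\{W,\ \sqrt{W c_{\mathcal D}(A)}\Big\}.$$
*In particular, the case $l=1$ gives $c_{\mathcal D}({\rm HS})\le\kappa^{1/4}\sqrt{2Z\,c_{\mathcal D}(A)}$.*

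We also need a deviation bound without logarithmic factors. Its proof uses symmetrization with an offset, as in Liang, Rakhlin and Sridharan (2015).

**Lemma 5 (Relative uniform convergence).** *Let $\ell(\tau,x)\in[0,M]$ be measurable in $x$, and continuous and quasiconvex in $\tau\in\mathbb R$. For independent $x,x_1,\dots,x_l\sim\mathcal D$ and $0<\alpha\le1$,*
$$\mathbf E\sup_\tau\Big[\mathbf E_x\ell(\tau,x)-\frac{1+\alpha}l\sum_{i=1}^l\ell(\tau,x_i)\Big]\le\frac{9M}{\alpha l}.$$

Combining these lemmas with Theorem 2 gives our main upper bound.

**Theorem 3 (Generalization guarantee against all schedules).** *Let $m\ge0$ and $H\le\infty$. Let $\mathcal D$ be any distribution on $\Pi_{\rm q}$, and put $c^*=c^*_{\mathcal D}(\mathcal A_{\rm CG})$. The learner above satisfies*
$$\mathbf E[c_{\mathcal D}(\hat A)]\le c^*+46\,\kappa^{1/4}\sqrt{\frac{Zc^*}{m+1}} .$$

The proof uses only that the competitor has fixed polynomials $p_k\in\mathcal P_k$. It therefore also covers Nesterov's method, multistep methods and iterate averaging, with any coefficients fixed in advance. We further obtain a guarantee in the $(\epsilon,\delta)$ form.

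**Corollary 1 (Learning complexity of schedules).** *For $\epsilon>0$ and $\delta\in(0,1)$, there is a learner that uses*
$$m=O\Big(\frac{\min\{H^2,\kappa\}\,Z^2}{\epsilon^2}\,\ln\frac2\delta\Big)$$
*samples from any $\mathcal D$ on $\Pi_{\rm q}$ and, with probability at least $1-\delta$, outputs an extrapolated CG algorithm with*
$$c_{\mathcal D}(\hat A)\le\min\{c^*_{\mathcal D}(\mathcal A_{\rm CG}),\ c_{\mathcal D}({\rm HS})\}+\epsilon .$$

On quadratics, this replaces the $\tilde O(H^4/\epsilon^2)$ samples that Jiao, Liu and Chen (2024) use for two parameters by $O(H^2/\epsilon^2)$ samples for all $2H$ parameters. Unlike theirs, our learner outputs an algorithm outside the family with which it competes.

### 4.3 A matching lower bound

We construct two quadratics that a given algorithm cannot distinguish for many iterations, although their minimizers are far apart. On either one, a single long step of the right length removes most of the error. The rest is removed by Chebyshev step sizes in a stable order. That order is due to Lebedev and Finogenov (1971), and its partial products were analyzed by Agarwal, Goel and Zhang (2021).

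**Lemma 6 (Stable Chebyshev steps).** *For every integer $n\ge1$, there is a GD schedule whose polynomials satisfy*
$$\sum_{k\ge0}\ \max_{L/(4n^2)\le\lambda\le L}|p_k(\lambda)|\le16n .$$

The gain is unchanged by rescaling $f$ and $z$. In the next lemma we therefore take $\mu=1/3$, $L=4K$ and $Z=2$, where $K=\kappa/12$.

**Lemma 7 (A hard instance).** *Let $H=\infty$, and let $n\le\sqrt K/3$ be a positive multiple of $3$. For every first-order algorithm $B$, there are $x\in\Pi_{\rm q}$ of dimension $n+1$ and $A\in\mathcal A_{\rm GD}$ with $\rho_0=1/L$ such that*
$$c(B,x)\ge\frac n{18},\qquad c(A,x)\le2+\frac{23n^2}{\sqrt K}.$$

Giving this instance probability $1/(m+1)$ yields a lower bound that matches Theorem 3.

**Theorem 4 (Learning gain of schedules).** *For all $\kappa\ge1$ and $m\ge0$,*
$$\max\Big\{1,\ \frac{\kappa^{1/4}}{4000\sqrt{m+1}}\Big\}\le\Gamma_m(\mathcal A_{\rm GD},\Pi_{\rm q})\le\Gamma_m(\mathcal A_{\rm CG},\Pi_{\rm q})\le1+\frac{23\,\kappa^{1/4}}{\sqrt{m+1}} .$$

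In particular, a learned GD schedule can beat HS by a factor of order $\kappa^{1/4}$. No algorithm without samples has a better competitive ratio than HS, up to a constant. Any fixed ratio larger than $1$ requires, and is attained with, $\Theta(\sqrt\kappa)$ samples.

## 5 Learning gain on non-quadratic problems

The restriction to quadratics in Theorems 1 and 3 is necessary. A non-quadratic function can contain a shortcut to its minimizer that only a particular step size enters.

**Theorem 5 (Learning gain on smooth strongly convex problems).** *For each $\mathcal A\in\{\mathcal A_{\rm con},\mathcal A_{\rm GD},\mathcal A_{\rm CG}\}$,*
$$\Gamma_0(\mathcal A,\Pi_{\rm sc})=\Theta(\sqrt\kappa).$$
*The lower bound is attained by GD with a constant step size that reaches $z^*$ in at most four iterations.*

For large $\kappa$, this step size is much larger than $2/L$ and does not satisfy the guaranteed progress assumption of Jiao, Liu and Chen (2024).

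## 6 Conclusion

We determined how much is gained by learning the parameters of GD and CG under the sum-of-distances cost. On quadratics, the gain is $\Theta(1)$ for constant parameters and $\Theta(\kappa^{1/4})$ for schedules. After $m$ samples a factor $\Theta(1+\kappa^{1/4}/\sqrt{m+1})$ remains, and a learned extrapolation of the classical CG algorithm attains this rate. On smooth strongly convex problems, the gain is $\Theta(\sqrt\kappa)$.

Several questions are left for future research. Our upper bounds assume exact arithmetic, and our lower bounds concern deterministic algorithms. We have not determined whether the dependence on $\epsilon$ in Corollary 1 is optimal for fixed $\kappa$. The gain on non-quadratic problems under guaranteed progress also remains open.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\Pi_{\rm q}$, $\Pi_{\rm sc}$ | Quadratic instances; smooth strongly convex instances |
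| $\mathcal A_{\rm con}$, $\mathcal A_{\rm GD}$, $\mathcal A_{\rm CG}$ | Constant parameters; GD schedules; all schedules |
| $\Gamma_m$ | Optimal competitive ratio with $m$ samples |
| $y_k$, $e_k$, $E_k$ | HS iterate; its error; $\langle e_k,Qe_k\rangle$ |
| $t(p)$, $t_k$ | The time $-p'(0)$; the time of $y_k$ |
| $y_k(\tau,b)$ | Extrapolated iterate |
| $Z$, $Z_k$ | Bounds on the norms of $e_0$ and $e_k$ |

## B Proof of Lemma 1

The first-order condition for $y_k$ is
$$\langle e_k,Q^je_0\rangle=0\qquad(2\le j\le k+1). \tag{4}$$
Hence $E_k=\langle e_k,Qr_k(Q)e_0\rangle=\langle e_k,Qe_0\rangle$. The polynomial $p-q$ equals $(t(q)-t(p))\lambda$ plus a combination of $\lambda^2,\dots,\lambda^{k+1}$. This proves (2).

Suppose that $k\ge1$ and $e_k\ne0$. Then $e_{k-1}\ne0$. A short gradient step from $y_{k-1}$ decreases $f$, so $E_k<E_{k-1}$. Apply (2) with $p=r_k$ and $q=r_{k-1}$ at the indices $k$ and $k-1$, and subtract:
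$$\|e_k-e_{k-1}\|^2=(t_k-t_{k-1})(E_{k-1}-E_k).$$
This is (3). Since $t_0=0$, it also gives $t_k\ge0$.

Finally, (2) with $p=r_k$ and $q=1$ gives $\|e_k\|^2=\langle e_k,e_0\rangle-t_kE_k$. Thus $\|e_k\|\le\|e_0\|$. ∎

## C Proof of Lemma 2

Write $\lambda=L\sin^2\vartheta$. The function
$$q(\lambda)=\frac{\sin((2n+1)\vartheta)}{(2n+1)\sin\vartheta}$$
belongs to $\mathcal P_n$, and $\lambda q(\lambda)^2\le L/(2n+1)^2$ on $[0,L]$. Since $qp\in\mathcal P_{k+n}$, the minimizing property of $y_{k+n}$ gives the upper bound on $E_{k+n}$. The lower bound follows from $Q\succeq\mu I$.

Since $2n_0+1\ge2\sqrt\kappa$, the choice $p=r_k$ gives $\|e_{k+n_0}\|\le\|e_k\|/2$. Together with Lemma 1, this proves $\|e_k\|\le Z_k$. Finally, $\sum_{k\ge1}Z_k=(2n_0-1)Z\le2\sqrt\kappa Z$. ∎

## D Proof of Lemma 3

Choose any unit vector $q_0$. The initial value is $0$ and the initial gradient is $-q_0$.

Suppose that $q_0,\dots,q_{3j-3}$ have been chosen, and that the first $j-1$ answers do not depend on the remaining basis vectors. Then the $j$-th query is determined. Choose $q_{3j-2}$ so that this query lies in $\mathrm{span}(q_0,\dots,q_{3j-2})$, and choose any further orthonormal vector $q_{3j-1}$. Because $T$ is tridiagonal, the answer depends only on $q_0,\dots,q_{3j-1}$. Hence $z_j$ is determined, and we choose $q_{3j}$ so that $z_j\in\mathrm{span}(q_0,\dots,q_{3j})$. After $J$ rounds, complete the basis. ∎

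## E Proof of Theorem 1

By (1), the increments $\Delta_k=t(p_k)-t(p_{k-1})$ satisfy $\Delta_0=0$ and $\Delta_{k+1}=\rho_k-\eta_k\Delta_k$. Hence $|\Delta_k|\le4k/L$ and $t(p_k)\le2k(k+1)/L$.

Let $w=z_k-z^*$ and $j\ge2k$. We may assume $e_j\ne0$, so that $t_j\ge0$. Identity (2) and Lemma 2 give
$$\|e_j\|^2=\langle e_j,w\rangle+\big(t(p_k)-t_j\big)E_j\le\|e_j\|\|w\|+\frac{2k(k+1)}{(2k+1)^2}\|w\|^2\le\|e_j\|\|w\|+\frac12\|w\|^2 .$$
Solving this inequality gives $\|e_j\|\le\frac{1+\sqrt3}2\|w\|$. We sum over $j\in\{2k,2k+1\}$ and $k\ge1$, and use $\|e_1\|\le Z$. This proves the bound on the cost.

Now let $H=\infty$ and let $(\rho,\eta)$ be any constant pair. We may assume that $e_0\ne0$ and that the cost is finite. Restrict $Q$ to the eigenspaces on which $e_0$ has a nonzero component, and let $L'$ be the largest remaining eigenvalue. The argument above applies with $L'$ in place of $L$, so it suffices to show that $|\eta|\le1$ and $|\rho|\le4/L'$.

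Finite cost implies $p_k(L')\to0$, and in particular $\rho\ne0$. We have
$$\begin{pmatrix}p_k(L')\\p_{k-1}(L')\end{pmatrix}=M^k\begin{pmatrix}1\\1\end{pmatrix},\qquad M=\begin{pmatrix}1-\eta-\rho L'&\eta\\1&0\end{pmatrix}.$$
The vectors $(1,1)^\top$ and $M(1,1)^\top=(1-\rho L',1)^\top$ are independent, so $M^k\to0$. Thus $|\det M|<1$ and $|\operatorname{tr}M|<2$. These inequalities give $|\eta|<1$ and $|\rho|L'<4$.

The learner that always outputs HS now gives the bound on $\Gamma_m$. ∎

## F Proof of Theorem 2

Both claims are trivial if $e_k=0$, so assume $e_k\ne0$. Put $u=v_k/\|v_k\|$ and $s^*=-\langle e_k,u\rangle$. By (2), $\langle e_k,v_k\rangle=-E_k$, so $0\le s^*\le\|e_k\|$. The function
$$h(s)=\|e_k+su\|=\sqrt{\|e_k\|^2-2ss^*+s^2}$$
is convex and is minimized at $s^*$. Let $s(\tau)$ be the projection of $(\tau-t_k)\|v_k\|$ onto $[0,b]$. Then $\|y_k(\tau,b)-z^*\|=h(s(\tau))$.

The function $s(\tau)$ is continuous and nondecreasing, and $h(s)^2\le\|e_k\|^2+b^2$ on $[0,b]$. This proves the second claim.

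For the first claim, let $\tau=t(p)$ and
$$r=r_k+\frac{\tau-t_k}{t_k-t_{k-1}}(r_k-r_{k-1}).$$
Then $r\in\mathcal P_k$, $t(r)=\tau$ and $r(Q)e_0=e_k+(\tau-t_k)v_k$. This vector is a combination of $e_k$ and $e_{k-1}$. By (4), it is orthogonal to $Q^je_0$ for $2\le j\le k$. On the other hand, $p-r$ is a combination of $\lambda^2,\dots,\lambda^k$. Therefore
$$\|p(Q)e_0\|^2=\|r(Q)e_0\|^2+\|(p-r)(Q)e_0\|^2\ge h\big((\tau-t_k)\|v_k\|\big)^2 .$$
If $b\ge\|e_k\|$, then $s^*\in[0,b]$, so projecting onto $[0,b]$ does not increase $h$. ∎

## G Proof of Lemma 4

The bound $W$ follows from $\sum_kZ_k\le2\sqrt\kappa Z$. For the other bound, assume $c_{\mathcal D}(A)<\infty$ and fix $n\ge0$. Each term with $k\le n$ is at most $Z/l$. For $k>n$, Lemma 2 gives
$$\mathbf E\|e_k\|\le\frac{\sqrt\kappa}{2n+1}\,\mathbf E\|p_{k-n}(Q)e_0\| .$$
Put $u=Z/l$ and $v=\sqrt\kappa\,c_{\mathcal D}(A)$. The sum is then at most $nu+v/(2n+1)$.

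Let $a=\sqrt{2v/u}$, and choose $n\ge0$ so that $N=2n+1$ satisfies $|N-a|\le1$. Then
$$nu+\frac vN=\frac u2\Big(2a-1+\frac{(N-a)^2}N\Big)\le ua=\sqrt{Wc_{\mathcal D}(A)} .$$
When $l=1$, the sum in the lemma equals $c_{\mathcal D}({\rm HS})$, because $\|e_k\|\le Z_k$. ∎

## H Proof of Lemma 5

By continuity, the supremum may be taken over rational $\tau$. For $s\in[0,M]$, the set $\{\tau:\ell(\tau,x)\le s\}$ is a closed interval. Let $a_s(x)\le a'_s(x)$ be its endpoints, possibly infinite, and set both to $+\infty$ if it is empty. Then
$$\ell(\tau,x)=\int_0^M\big(\mathbf 1\{\tau<a_s(x)\}+\mathbf 1\{\tau>a'_s(x)\}\big)\,ds .$$
It therefore suffices to prove the bound $9/(2\alpha l)$ for a family of indicators $h_\tau(x)$ that is nonincreasing in $\tau$, or nondecreasing in $\tau$.

Let $x_1',\dots,x_l'$ be an independent sample. By Jensen's inequality, the quantity to be bounded is at most
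$$\frac1l\,\mathbf E\sup_\tau\sum_i\Big[\Big(1+\frac\alpha2\Big)\big(h_\tau(x_i')-h_\tau(x_i)\big)-\frac\alpha2\big(h_\tau(x_i')+h_\tau(x_i)\big)\Big].$$
Exchange $x_i$ and $x'_i$ according to independent uniform signs $\sigma_i$, and split the supremum. This gives the upper bound
$$\frac2l\,\mathbf E\sup_\tau\sum_iX_ih_\tau(x_i),\qquad X_i=\Big(1+\frac\alpha2\Big)\sigma_i-\frac\alpha2 .$$

Given the sample, the sets $\{i:h_\tau(x_i)=1\}$ are nested. After relabeling, the supremum is at most $S=\max_{0\le j\le l}(X_1+\dots+X_j)$. Let $\theta=\alpha/(1+\alpha/2)^2$. The inequality $\cosh y\le\exp(y^2/2)$ gives $\mathbf E\exp(\theta X_i)\le1$. By the maximal inequality for nonnegative supermartingales, $\Pr(S\ge y)\le\exp(-\theta y)$. Hence $\mathbf ES\le1/\theta\le9/(4\alpha)$, which gives the required bound. ∎

## I Proof of Theorem 3

Fix $A\in\mathcal A_{\rm CG}$ with finite cost $c=c_{\mathcal D}(A)$. It suffices to prove the bound with $c$ in place of $c^*$. For $m\le1$ it follows from the last assertion of Lemma 4, so let $m\ge2$. Put
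$$c_k=\mathbf E\|p_k(Q)e_0\|,\qquad\omega_k=\min\{Z_k/l,\ \mathbf E\|e_k\|\}.$$
Since $b_k\le Z_k$ and $b_k\le\sum_{i\le l}\|e_k(x_i)\|$, we have $\mathbf Eb_k\le l\omega_k$. Let $x\sim\mathcal D$ be an independent test instance. We split its error at iteration $k$ into two cases.

*The case $\|e_k(x)\|\le b_k$.* Condition on the first $l$ samples. By Theorem 2, $\ell_k$ satisfies the hypotheses of Lemma 5 with $M=\sqrt2b_k$, and $\ell_k(t(p_k),x)\le\|p_k(Q)e_0\|$ on every instance. The empirical loss of $\hat\tau_k$ is at most that of $t(p_k)$. Applying Lemma 5 and then removing the conditioning, we get
$$\mathbf E\,\ell_k(\hat\tau_k,x)\le(1+\alpha)c_k+\frac{9\sqrt2}\alpha\,\omega_k\qquad(0<\alpha\le1).$$

*The case $\|e_k(x)\|>b_k$.* By exchangeability, this event has probability at most $1/(l+1)$. On it, Theorem 2 bounds the error by $\sqrt2\|e_k(x)\|$. Its contribution is therefore at most both $\sqrt2Z_k/l$ and $\sqrt2\,\mathbf E\|e_k\|$, and hence at most $\sqrt2\omega_k$.

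We add the two cases, sum over $k$, and use $10\sqrt2<15$ and Lemma 4:
$$\mathbf E[c_{\mathcal D}(\hat A)]\le c+\alpha c+\frac{15}\alpha\min\{W,\sqrt{Wc}\}.$$
If $c\le W$, take $\alpha=1$. Otherwise take $\alpha=\sqrt{W/c}$. In both cases the right side is at most $c+16\sqrt{Wc}$.

Finally, $l\ge(m+1)/4$ gives $W\le8\sqrt\kappa Z/(m+1)$, and $16\sqrt8<46$. ∎

## J Proof of Corollary 1

Set $b_k=Z_k$ and use all $m$ samples in step 2. The indicator in $\ell_k$ then equals $1$. Let
$$R_k(\tau)=\mathbf E_x\ell_k(\tau,x),\qquad S=\sum_{k=1}^HZ_k\le Z\min\{H,2\sqrt\kappa\},$$
and let $\hat R_k$ be the empirical counterpart of $R_k$. By Theorem 2 and the choice $\tau=0$,
$$c':=\sum_k\inf_\tau R_k(\tau)\le\min\{c^*_{\mathcal D}(\mathcal A_{\rm CG}),\ c_{\mathcal D}({\rm HS})\}\le S .$$
With $\alpha=m^{-1/2}$, we have
$$c_{\mathcal D}(\hat A)\le G:=\sum_k\Big(\sup_\tau\big[R_k(\tau)-(1+\alpha)\hat R_k(\tau)\big]+(1+\alpha)\min_\tau\hat R_k(\tau)\Big).$$
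Lemma 5 gives $\mathbf EG\le(1+\alpha)c'+13S/(\alpha m)\le c'+14S/\sqrt m$.

Changing one sample changes $G$ by at most $4\sqrt2S/m$. By McDiarmid's bounded differences inequality, $G\le\mathbf EG+4S\sqrt{\ln(1/\delta)/m}$ with probability at least $1-\delta$. The stated sample size makes $G-c'\le\epsilon$ on this event. ∎

## K Proof of Lemma 6

Let $T_N$ be the Chebyshev polynomial of degree $N$. For $N$ a power of two and $-1<a<1$, put
$$P_{N,a}(\lambda)=\frac{T_N(1-\lambda/L)-a}{1-a}.$$
We claim that $P_{N,a}$ is a product of $N$ factors $1-\rho\lambda$, which can be ordered so that every proper initial product has modulus at most $1$ on $[0,L]$.

This is clear for $N=1$. For the induction step, let $a'=\sqrt{(1+a)/2}\in(0,1)$. The identity $T_{2N}=2T_N^2-1$ gives $P_{2N,a}=P_{N,-a'}P_{N,a'}$. Since $|P_{N,-a'}|\le1$ on $[0,L]$, listing its factors first proves the claim.

Choose $r$ with $4n\le2^r<8n$, and list the ordered factors of $P_{1,0},P_{2,0},P_{4,0},\dots,P_{2^{r-1},0}$. This block has fewer than $8n$ steps. Since $|P_{N,0}|\le1$, all of its initial products have modulus at most $1$. With $\cos\vartheta=1-\lambda/L$, the full product is
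$$\prod_{i=0}^{r-1}\cos(2^i\vartheta)=\frac{\sin(2^r\vartheta)}{2^r\sin\vartheta}.$$
For $L/(4n^2)\le\lambda\le L$ we have $\sin^2\vartheta\ge\lambda/L\ge1/(4n^2)$, so this product has modulus at most $1/2$. Repeating the block gives a total of at most $8n\sum_{j\ge0}2^{-j}=16n$. ∎

## L Proof of Lemma 7

*The two quadratics.* Let $\gamma=n/\sqrt K\le1/3$. For $\xi=(\xi_0,\dots,\xi_n)$, call $\xi'=(\xi_1,\dots,\xi_n)$ the tail. Put $\phi_0=\xi_0$ and $\phi_i=\sqrt{K/n}\,\xi_i$ for $i\ge1$. For $\theta\in\{0,1\}$, define
$$\mathcal E_\theta(\xi)=\phi_0^2+n\sum_{i=1}^n(\phi_i-\phi_{i-1})^2+\theta\phi_n^2,\qquad F_\theta(\xi)=\tfrac12\mathcal E_\theta(\xi)-\xi_0 .$$
By the Cauchy–Schwarz inequality, $\phi_i^2\le2\mathcal E_\theta$ for every $i$, and $\phi_i^2\le\mathcal E_\theta$ if $\xi_0=0$. Therefore
$$\|\xi'\|^2\le2\gamma^2\mathcal E_\theta(\xi),\qquad\text{and}\qquad\|\xi\|^2\le\gamma^2\mathcal E_\theta(\xi)\ \text{ if }\xi_0=0. \tag{5}$$
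The first inequality gives $\|\xi\|^2\le3\mathcal E_\theta(\xi)$. In the other direction,
$$\mathcal E_\theta(\xi)\le(1+2n)\phi_0^2+4n\sum_{i\ge1}\phi_i^2\le4K\|\xi\|^2 .$$
Thus the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of the Hessian $Q$ lie in $[1/3,4K]=[\mu,L]$. By the second inequality in (5) and the Courant–Fischer theorem, $\lambda_2\ge\gamma^{-2}=L/(4n^2)$.

Differentiation shows that $F_0$ is minimized at $\phi_i=1$, and that $F_1$ is minimized at $\phi_i=(2-i/n)/3$. Both minimizers have a tail of norm at most $\gamma$, and total norm at most $2=Z$. Their coordinates $\xi_0$ differ by $1/3$.

*The cost of $B$.* Apply Lemma 3 to $F_0$ with $J=n/3$, and use the resulting basis for both functions. The first $J$ queries have $\xi_n=0$, where $F_0$ and $F_1$ have equal values and gradients. Hence $B$ reports the same first $J$ iterates on both. For each of these iterates, the distances to the two minimizers sum to at least $1/3$. On one of the two instances, the cost is therefore at least $J/6=n/18$. Call this instance $x$.

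*The cost of $A$.* Let $v$ be a unit eigenvector for $\lambda_1$. Testing with $\phi\equiv1$ gives $\lambda_1\le2$. By (5), $\|v'\|^2\le4\gamma^2<1/2$, so $|v_0|>\|v'\|$.

Let $w=(I-Q/\lambda_1)e_0$. The vector $Qe_0$ is the initial gradient, whose tail is zero. Hence $w$ has the same tail as $e_0$, and $\|w'\|\le\gamma$. Since $w\perp v$, we also have $|w_0|\le\|w'\|\|v'\|/|v_0|\le\gamma$. Thus $\|w\|\le\sqrt2\gamma$, and $w$ involves only eigenvalues in $[L/(4n^2),L]$.

Let $A$ take the steps $1/L$ and $1/\lambda_1$, followed by the schedule of Lemma 6. Its first error has norm at most $2$, and its second error is $(I-Q/L)w$. Consequently
$$c(A,x)\le2+16n\sqrt2\gamma\le2+\frac{23n^2}{\sqrt K}.\qquad∎$$

## M Proof of Theorem 4

The last inequality follows from Theorem 3 and $2\sqrt{Zc^*}\le Z+c^*$. The middle inequality holds because $\mathcal A_{\rm GD}\subset\mathcal A_{\rm CG}$.

For the first inequality, use the normalization of Lemma 7 and put $X=K^{1/4}/\sqrt{m+1}$. If $X<9$, the claim reduces to $\Gamma_m\ge1$. Otherwise, let $n$ be the largest multiple of $3$ not exceeding $(m+1)X/3$. Then
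$$n\ge\frac{(m+1)X}6,\qquad n^2\le\frac{(m+1)\sqrt K}9,\qquad n\le\frac{\sqrt K}{3X}\le\frac{\sqrt K}3 .$$

Let $x^\circ$ be an instance of dimension $n+1$ with Hessian $LI$ and initial distance $Z$. Given a learner, let $B$ be its output when all $m$ samples equal $x^\circ$. Take $x$ and $A$ from Lemma 7. Let $\mathcal D$ give probability $1/(m+1)$ to $x$ and the remaining probability to $x^\circ$.

The learner outputs $B$ with probability at least $(1-\frac1{m+1})^m\ge1/\mathrm e$. Hence
$$\mathbf E[c_{\mathcal D}(\hat A)]\ge\frac n{18\mathrm e(m+1)}\ge\frac X{108\mathrm e}.$$
The schedule $A$ solves $x^\circ$ in its first step, so $Z+c_{\mathcal D}(A)\le2+2+23/9<7$. The ratio is therefore at least $X/(756\mathrm e)$. Since $756\mathrm e\cdot12^{1/4}<4000$, the result follows. ∎

## N Proof of Theorem 5

*Upper bound.* After $k$ gradient queries, Nesterov's method has objective gap at most $2L\|z_0-z^*\|^2/(k+1)^2$ (Beck and Teboulle 2009, Theorem 4.4). By strong convexity, $\lceil4\sqrt\kappa\rceil$ queries halve the distance to $z^*$. Restart the method with this period, and always report the latest restart point. The cost is at most $10\sqrt\kappa Z$.

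*Lower bound.* Since $\Gamma_0\ge1$, we may assume that $\kappa$ exceeds a large absolute constant. Rescale so that $\mu=1/50$ and $Z=\sqrt5$. Let $n$ be the largest multiple of $6$ with $5n^2\le L$, so that $n=\Theta(\sqrt\kappa)$. Fix a first-order algorithm $B$.

*Step 1: a slow quadratic.* For $\xi=(\xi_0,\dots,\xi_{n+3})$, put $\phi_i=\xi_i$ for $i\le3$ and $\phi_i=\sqrt n\,\xi_i$ for $i\ge4$. Define
$$\mathcal E(\xi)=\phi_0^2+\sum_{i=1}^3(\phi_i-\phi_{i-1})^2+n\sum_{i=4}^{n+3}(\phi_i-\phi_{i-1})^2,\qquad F(\xi)=\tfrac12\mathcal E(\xi)-\xi_0 .$$
The Cauchy–Schwarz inequality gives $\phi_i^2\le5\mathcal E$. As in Appendix L, it follows that $\|\xi\|^2/25\le\mathcal E(\xi)\le4n^2\|\xi\|^2$. The minimizer $\xi^*$ has $\phi\equiv1$ and norm $\sqrt5$.

Add a last coordinate $w$, on which $F$ does not depend, and apply Lemma 3 with $J=n/6$. The first $J$ queries and iterates have $w=0$, and $\xi_i=0$ for $i>n/2$. Each of these iterates is at distance at least $1/\sqrt2$ from $z^*=(\xi^*,0)$.

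*Step 2: a step size that $B$ misses.* The intervals of radius $1/n$ around the $\xi_0$-coordinates of the $J$ queries have total length at most $1/3$. Choose $\rho\in[1,2]$ outside them.

Let $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ be the first iterates of GD on $F$ with step size $\rho$. Then $\xi^{(1)}=(\rho,0,\dots,0)$ and $\xi^{(2)}_1=\rho^2$. These three iterates are supported on the coordinates $0,1,2$, and neither they nor their gradients depend on $n$. Hence the vector
$$u=\frac{\xi^{(3)}-\xi^*}\rho-\nabla F(\xi^{(3)})$$
has norm at most an absolute constant $C_0\ge1$. Set $R=2100C_0$ and $\beta=(R+1)/(\rho n)^2$.

*Step 3: the shortcut.* For a center $a$, a radius $r$ and a vector $g$, let
$$\psi_{a,r,g}(z)=\langle g,z-a\rangle\Big(1-\frac{\|z-a\|^2}{r^2}\Big)_+^3 .$$
This $C^2$ function has gradient $g$ at $a$. It vanishes together with its gradient outside the open ball of radius $r$ around $a$. Direct differentiation bounds the norm of its Hessian by $42\|g\|/r$. We use two such functions:

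- $\psi_1$ has center $(\xi^{(1)},0)$, radius $1/n$ and vector $(0,-\beta)$;
- $\psi_2$ has center $(\xi^{(3)},-R-1)$, radius $R$ and vector $(u,0)$.

Their supports are disjoint, since they lie in $\{|w|\le1/n\}$ and $\{w\le-1\}$ respectively. For $n\ge2100(R+1)$, both Hessians have norm at most $1/50$. Therefore
$$f(\xi,w)=F(\xi)+\frac{w^2}{2\rho}+\frac{n^2}2(w_+)^2+\psi_1(\xi,w)+\psi_2(\xi,w)$$
is $\frac1{50}$-strongly convex and $5n^2$-smooth. The point $z^*$ lies outside both supports, so it minimizes $f$. Thus $x=(f,0)\in\Pi_{\rm sc}$.

At $0$ and at the first $J$ queries of $B$, the functions $f$ and $F$ have equal values and gradients. Hence $c(B,x)\ge n/(6\sqrt2)$.

On the other hand, the iterates of GD on $f$ with step size $\rho$ are
$$z_1=(\xi^{(1)},0),\qquad z_2=(\xi^{(2)},\rho\beta),\qquad z_3=(\xi^{(3)},-R-1),\qquad z_4=z^* .$$
Indeed, $z_1$ is the center of $\psi_1$. The point $z_2$ lies outside both supports, and the next step multiplies its last coordinate by $-\rho n^2$. The point $z_3$ is the center of $\psi_2$, and the definition of $u$ sends it to $z^*$. The cost of GD is thus bounded by an absolute constant, and the point mass at $x$ gives a ratio $\Omega(n)=\Omega(\sqrt\kappa)$. ∎
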